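# Aligning Cluster DAGs with Approximate Causal Abstractions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Partial Cluster DAG (PCDAG) of a causal model supports an exactly consistent abstraction when the range maps are bijective. Abstractions used in practice merge values and have positive error. We ask by what factor this error can grow if the abstracted model must still have the PCDAG as its graph. We show that this factor, the *price* of the graph, is governed by its fractional chromatic number $\chi_f$. For every DAG the price lies between $\frac13\chi_f^{1/4}$ and $2\chi_f^{1/2}$. The upper bound has the right order for perfect graphs and for graphs of bounded clique number, and it extends to confounded PCDAGs that are chain graphs. A dichotomy follows. On a class of DAGs with bounded $\chi_f$, the PCDAG is optimal up to a constant factor, whatever the number of variables. On any other class there are abstractions of arbitrarily small error for which every model on the PCDAG has constant error.

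## 1 Introduction

A causal system can be modelled at several resolutions, and a causal abstraction specifies how a fine model relates to a coarse one. It makes two choices: which variables to group, and which values to merge. Graphical abstractions, such as Cluster DAGs (Anand et al., 2023), record only the first choice. Functional abstractions, such as $\alpha$-abstractions (Rischel, 2020), record both, and use an *abstraction error* to measure how much the two models disagree under interventions.

Schooltink and Zennaro (2025) connect the two views. They introduce the Partial Cluster DAG (PCDAG) and show that it carries a model of zero error when no values are merged. They suggest that algorithms for learning consistent abstractions can take their graph from it. A learned abstraction, however, usually does merge values and has positive error. The discarded details can then carry information past a cluster, so a model with more edges may be more accurate. This raises a quantitative question: *how much accuracy is lost by keeping the PCDAG?*

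We call the worst-case ratio between the best error on the PCDAG and the best error on any graph the *price* of the PCDAG. We prove three results about it.

1. If the PCDAG is a DAG, or more generally a chain graph, its price is at most $2\sqrt{\chi_f}$. An explicit model achieves this without any optimization. For layered graphs of any width and depth, the price is at most $2\sqrt2$.
2. A DAG with clique number $\omega$ has price at least a constant times $\max\{\sqrt{\chi_f/\omega},\sqrt\omega\}$.
3. Consequently, a class of DAGs has bounded price exactly when it has bounded fractional chromatic number.

**Related Work.** The closest work is Schooltink and Zennaro (2025). Their alignment concerns zero error, as do the related results of Xia and Bareinboim (2024), Englberger and Dhami (2025) and Schooltink and Zennaro (2026). Approximate abstraction was studied by Beckers et al. (2019), and Rischel and Weichwald (2021) bound the error of a composite of abstractions. Zennaro et al. (2023a,b) learn abstractions by minimizing the error. Xia and Bareinboim (2025) observe that a lossy range map can create a dependence of a variable on its grandparents, and add edges to account for it. One of our comparison models adds edges of this kind. To our knowledge, the optimal errors with and without the graphical constraint have not been compared.

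Daskalakis and Pan (2017) and Acharya et al. (2018) bound the squared Hellinger distance between two networks by adding up local terms. Applied to our problem, adding up local errors gives a factor of order $\sqrt n$ for $n$ clusters. We replace $n$ by $\chi_f$ and show that a dependence on $\chi_f$ is unavoidable for every class of DAGs.

We borrow three ideas. Splitting a sum along a fractional colouring is from Janson (2004). The normalized geometric mean of two kernels is standard in the theory of Hellinger processes (Jacod and Shiryaev, 2003). Points that verify a polynomial without revealing it come from secret sharing and information checking (Shamir, 1979; Rabin and Ben-Or, 1989).

## 2 Preliminaries

We fix our conventions for causal models, recall the two kinds of abstraction, and define the price.

**Notation.** For distributions on a finite set, let $B(P,Q)=\sum_y\sqrt{P(y)Q(y)}$. The Hellinger distance $h=\sqrt{1-B}$ is a metric bounded by $1$. The coefficient $B$ is multiplicative over product distributions, and it does not decrease when one map is applied to both arguments. Total variation satisfies $h^2\le \mathrm{TV}\le\sqrt2\,h$. In particular, $h^2$ is at most the probability of disagreement in any coupling.

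### 2.1 Causality

Our Structural Causal Models (SCMs) are acyclic, with finite endogenous ranges and mutually independent exogenous variables. The graph of an SCM has an edge $k\to i$ if $k$ is an argument of the mechanism of $i$. It has an edge $k\leftrightarrow i$ if the two mechanisms share an exogenous variable. A *DAG* has no bidirected edges. An SCM *fits* $G$ if its graph is a subgraph of $G$.

We do not assume faithfulness. The base models in our lower bounds can be made faithful (App. A.1).

### 2.2 Graphical Abstraction

**Partial Cluster DAGs.** Let $\varphi$ group some variables of a base model $\mathcal M$ into clusters $1,\dots,n$ and drop the rest. Write $X_i$ for the tuple of variables in cluster $i$. The PCDAG $G$ has the following edges between distinct clusters, and is required to be acyclic:

- $k\to i$ if a directed path leads from cluster $k$ to cluster $i$ through dropped variables only;
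- $k\leftrightarrow i$ if an exogenous or dropped variable has such paths to both clusters.

As in Schooltink and Zennaro (2025), take the mechanisms of cluster $i$ and recursively substitute those of the dropped variables and of the cluster's own members. This gives equations

$$X_i=f_i(X,\mathbf U_i)$$

that remain valid under interventions on other clusters. The function $f_i$ reads only the parents of $i$ in $G$. The sets $\mathbf U_k$ and $\mathbf U_i$ of exogenous variables intersect only if $k\leftrightarrow i$.

A *district* is a connected component of the bidirected edges. We call $G$ a *chain graph* if no directed edge lies inside a district and contracting the districts leaves a DAG. Every DAG is a chain graph whose districts are single vertices.

**Definition 1 (Fractional Chromatic Number).** In a chain graph $G$, a set of districts is *independent* if no directed edge joins two of them. The number $\chi_f(G)$ is the least total weight of nonnegative weights $\lambda_I$ on independent sets such that $\sum_{I\ni D}\lambda_I\ge1$ for every district $D$.

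For a DAG this is the usual fractional chromatic number of its skeleton. It lies between the clique number $\omega(G)$ and the chromatic number, and it is subadditive over partitions of the vertices. By duality, it is the largest total of nonnegative vertex weights that give every independent set weight at most $1$ (Scheinerman and Ullman, 1997).

### 2.3 Functional Abstraction

An $\alpha$-abstraction adds surjective range maps $\alpha_i$ from the values of $X_i$ to the values of an abstract variable $X'_i$. We call $(\mathcal M,\varphi,\alpha)$ an *instance on* its PCDAG $G$. An *abstracted model* is any SCM $\mathcal M'$ over $X'_1,\dots,X'_n$, with any graph.

**Definition 2 (Abstraction Error).** The $\mathcal L_2$-abstraction error of $\mathcal M'$ is

$$e(\mathcal M')=\max_{S,\,x_S}\;h\Big(\alpha_\#P_{\mathcal M}\big(X_{S^c}\mid do(x_S)\big),\;P_{\mathcal M'}\big(X'_{S^c}\mid do(\alpha(x_S))\big)\Big),$$

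where $S$ ranges over all sets of clusters and $x_S$ over their base values.

This is the error of Schooltink and Zennaro (2025) with distance $h$. Smaller sets of outcome variables cannot increase it. Section 6 discusses other distances.

**Definition 3 (Price).** For an instance on $G$, let $e_*$ be the infimum of $e(\mathcal M')$ over all abstracted models, and let $e_G$ be the infimum over those that fit $G$. The *price* $\Lambda(G)$ is the least $\lambda\ge1$ such that $e_G\le\lambda e_*$ for every instance on $G$. It is infinite if no such $\lambda$ exists.

## 3 Bounding the Price from Above

The simplest way to build a model on the PCDAG is to read each abstract value as one fixed base value.

**Definition 4 (Representative Model).** Choose maps $s_i$ with $\alpha_i\circ s_i=\mathrm{id}$. The *representative model* $\mathcal M^s$ has the exogenous variables of $\mathcal M$ and the mechanisms $X'_i=\alpha_i\big(f_i(s(X'),\mathbf U_i)\big)$.

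This model fits $G$. We measure its accuracy one district at a time. For an assignment $x$ of base values to all clusters, put $\bar x=s(\alpha(x))$. Let $A_D(x)$ be the distribution of $\big(\alpha_i(f_i(x,\mathbf U_i))\big)_{i\in D}$, and set

$$b_D(x)=B\big(A_D(x),A_D(\bar x)\big).$$

One intervention can set the inputs of all districts in an independent set. No abstracted model can tell whether it set them to $x$ or to $\bar x$.

**Lemma 5 (Independent Sets Bound Every Error).** If $G$ is a chain graph, then $\prod_{D\in I}b_D(x)\ge1-4e_*^2$ for every $x$ and every independent set $I$. *[Proof in App. B.1.]*

The same local quantities control the representative model under all interventions.

**Lemma 6 (Districts Control the Representative Model).** If $G$ is a chain graph, then $1-e(\mathcal M^s)^2\ge\min_x\prod_D b_D(x)$. *[Proof in App. B.2.]*

A fractional colouring connects the two products.

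**Theorem 7 (Near-Optimality of the PCDAG).** For every instance on a chain graph $G$ and every choice of $s$,

$$e(\mathcal M^s)\le2\sqrt{\chi_f(G)}\;e_*.$$

Hence $\Lambda(G)\le2\sqrt{\chi_f(G)}$. *[Proof in App. B.3.]*

The theorem holds for each choice of range maps, so it also holds after optimizing over any family of them. Some condition on confounding is necessary, as App. A.2 shows.

**Example 1.** A DAG of in-degree at most $d$ can be coloured greedily with $d+1$ colours, so its price is at most $2\sqrt{d+1}$. Suppose instead that the clusters form layers, with directed edges only from each layer to the next and confounding only within layers. Then $\chi_f\le2$, and the price is at most $2\sqrt2$. Neither bound depends on the number of clusters or on the sizes of their ranges.

## 4 Bounding the Price from Below

From now on $G$ is a DAG. We construct instances with many small defects, each invisible unless the inputs of its vertex are intervened on. A model on $G$ will pay for all the defects at once. A model with additional edges will pay only for an independent set of them.

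**Example 2.** Consider $z_1\to k_1\to i\leftarrow k_2\leftarrow z_2$. An intervention writes the same quadratic polynomial $t$, over a large finite field, into $z_1$ and $z_2$. Each $k_j$ holds a random point on the graph of $t$. It also holds a copy of $t$, which the range map discards. With small probability, $i$ reports a copy that passes through both points.

Two points do not determine $t$, so no mechanism reading the abstract parents of $i$ can imitate the report. Yet tampering with the copy at $k_1$ alone has almost no effect, because a false copy will miss the random point of $k_2$. The copies matter only if both parents are intervened on.

The example needs $z_j$ to be a parent of $k_j$ but not of $i$.

**Definition 8 (Instrumented Set).** A set $N$ of vertices is *instrumented* if, for every edge $k\to i$ inside $N$, some vertex outside $N$ is a parent of $k$ but not of $i$.

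**Lemma 9 (Instrumented Sets Accumulate Error).** Let $G$ be a DAG on $n$ vertices, let $N$ be a nonempty instrumented set, and put $W=\chi_f(G[N])-1$. For every $\eta\in(0,1)$ and prime $q$ there is an instance on $G$, with an unconfounded abstracted model $\mathcal M'$, such that

$$e(\mathcal M')^2\le\eta+\frac{2n^3}{q},\qquad e_G^2\ge1-(1-\eta)^{W/2}-\frac n{\sqrt q}.$$

*[Proof in App. B.4.]*

In a complete DAG no edge has an instrument. There we use a different effect: a discarded value can reveal whether a parent was intervened on. An abstracted model can imitate this with a confounding edge.

**Lemma 10 (Cliques Accumulate Error).** Let $G$ be a DAG and put $m=\lfloor(\omega(G)-1)/2\rfloor$. For every $\eta\in(0,1)$ and prime $q$ there is an instance on $G$ such that

$$e_*^2\le\eta+\frac{2m}q,\qquad 2e_G\ge\sqrt{1-(1-\eta)^{m/2}}-\sqrt{m/q}.$$

*[Proof in App. B.5.]*

The next lemma shows that one of the two constructions is effective in every DAG with large $\chi_f$.

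**Lemma 11 (Partition into Instrumented Sets).** The vertices of a DAG $G$ can be partitioned into at most $\omega(G)$ instrumented sets. *[Proof in App. B.6.]*

## 5 Aligning Graphical and Approximate Functional Abstraction

The upper and lower bounds together give our main result.

**Theorem 12 (Price of a DAG).** For every DAG $G$,

$$\max\left\{\frac{\chi_f(G)}{3\,\omega(G)},\;\frac{\omega(G)}{18}\right\}\;\le\;\Lambda(G)^2\;\le\;4\chi_f(G).$$

In particular, $\frac13\chi_f(G)^{1/4}\le\Lambda(G)\le2\chi_f(G)^{1/2}$. *[Proof in App. B.7.]*

Thus the price has order exactly $\sqrt{\chi_f}$ when the clique number is bounded. The same holds when the skeleton is perfect, since then $\chi_f=\omega$. Complete DAGs show that the order $\sqrt d$ in Example 1 is optimal.

An unbounded ratio might be harmless if both errors were always small. The next theorem rules this out.

**Theorem 13 (Dichotomy).** Let $\mathcal G$ be a class of DAGs.

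1. If $\chi_f\le k$ on $\mathcal G$, then $e_G\le2\sqrt k\,e_*$ for every instance on every $G\in\mathcal G$.
2. If $\chi_f$ is unbounded on $\mathcal G$, then for every $\varepsilon>0$ some instance on some $G\in\mathcal G$ has $e_*\le\varepsilon$ and $e_G\ge\frac12-\varepsilon$.

If $\omega$ is bounded in the second case, one can have $e_G\ge1-\varepsilon$ while an unconfounded model has error at most $\varepsilon$. *[Proof in App. B.8.]*

There are graphs of arbitrarily large girth whose independent sets contain an arbitrarily small fraction of the vertices (Erdős, 1959). Their acyclic orientations have unbounded $\chi_f$ and clique number $2$. So even on locally tree-like graphs, insisting on the PCDAG can turn an almost exact abstraction into one of almost maximal error.

## 6 Relation to Other Error Measures

The Jensen–Shannon distance, used by Rischel (2020) and Zennaro et al. (2023a,b), is within universal constant factors of $h$ (Topsøe, 2000). Theorems 7 and 12 therefore hold for it with different constants.

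For total variation, the inequalities $h^2\le\mathrm{TV}\le\sqrt2h$ preserve the qualitative content of Theorem 13. In each of the three distances, small $e_*$ forces small $e_G$ uniformly over a class of DAGs exactly when $\chi_f$ is bounded on the class.

## 7 Conclusion

The cost of using an unconfounded PCDAG for approximate abstraction is determined, up to a polynomial, by its fractional chromatic number. For layered graphs and graphs of bounded in-degree, a learner can fix the PCDAG, use representative mechanisms, and search only over range maps, at a constant loss in accuracy. For classes of DAGs with unbounded $\chi_f$, no such guarantee is possible.

Two questions remain open. We do not know whether the exponent $1/4$ in Theorem 12 can be raised for all DAGs. For confounded chain graphs we have proved only the upper bound.

## Appendix A. Supplements

### A.1 Registers and Faithfulness

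In all our constructions, each vertex of $G$ is one base variable and $\varphi$ is the identity. The value of a vertex is a tuple of *registers*, each *visible* or *hidden*. The range map deletes the hidden registers. A vertex without visible registers has a single abstract value, and an intervention on a vertex sets all its registers. Every mechanism formally takes all parents in $G$ as arguments, so the PCDAG is $G$.

If $G$ is a DAG, there is a finite model faithful to it (Meek, 1995). Add an independent copy of that model, with one further hidden register at each vertex. This changes no interventional distribution of the visible registers, and hence no error. A conditional independence in a product of independent models holds in each factor, so the enlarged base model is faithful to $G$.

### A.2 Example: A PCDAG That Is Not a Chain Graph

Let $G$ be $X\to Z\to Y$ with $X\leftrightarrow Y$, and let $U,U'$ be independent and uniform on $\mathbb Z_q$. The vertex $X=U$ is visible. The vertex $Z$ has a visible register $L=U'$ and a hidden register $\tilde X=X$. The vertex $Y=\mathbf 1[\tilde X=U]$ is visible.

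Consider the abstracted model $X=U$, $L=U'$, $Y=\mathbf 1[X=U,\ L=U']$. If neither $X$ nor $Z$ is intervened on, both mechanisms for $Y$ return $1$. Otherwise each returns $1$ with probability at most $1/q$. Thus $e_*^2\le2/q$.

Now take a model fitting $G$, with error $\delta$ in total variation. Write its last mechanism as $Y=g(L,V)$, where $V$ collects the exogenous variables of $X$ and $Y$. Interventions on $X$ show that, given $V$, the distribution of $L$ is within $\delta$ of uniform. Interventions on $Z$ show that $P(g(l,V)=1)\le1/q+\delta$ for every $l$. Without intervention we therefore have

$$1-\delta\le P(Y=1)\le1/q+2\delta.$$

Hence $e_G\ge(1-1/q)/(3\sqrt2)$. Letting $q\to\infty$ gives $\Lambda(G)=\infty$.

## Appendix B. Proofs

### B.1 Proof of Lemma 5

Let $S$ consist of all clusters outside the districts of $I$. Since $I$ is independent and no directed edge lies inside a district, all parents of these districts lie in $S$. Distinct districts have disjoint exogenous variables. The abstracted outcomes of $do(x_S)$ and $do(\bar x_S)$ therefore have distributions

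$$\bigotimes_{D\in I}A_D(x)\qquad\text{and}\qquad\bigotimes_{D\in I}A_D(\bar x).$$

Let $\mathcal M'$ be any abstracted model. Since $\alpha(x_S)=\alpha(\bar x_S)$, both distributions are within $e(\mathcal M')$ of the same distribution of $\mathcal M'$. The triangle inequality and multiplicativity of $B$ give

$$1-\prod_{D\in I}b_D(x)\le4e(\mathcal M')^2.$$

Take the infimum over $\mathcal M'$. ∎

### B.2 Proof of Lemma 6

Put $b=\min_x\prod_Db_D(x)$. We may assume $b>0$. Fix an intervention $do(x_S)$.

Let $D_1,\dots,D_r$ be the districts not contained in $S$, in topological order. Write $y_j$ for a value of the clusters in $D_j\setminus S$, and put $x=(x_S,y)$. The base distribution factorizes as

$$P(y)=\prod_jK_j(y_j\mid y_{<j}).$$

**Lifting the representative model.** Let $a_j(\cdot\mid y_{<j})$ and $\bar a_j(\cdot\mid y_{<j})$ be the marginals of $A_{D_j}(x)$ and $A_{D_j}(\bar x)$ on $D_j\setminus S$. They depend on $y$ only through $y_{<j}$, and $a_j=\alpha_\#K_j$. We can therefore write

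$$K_j(y_j\mid y_{<j})=a_j(\alpha(y_j)\mid y_{<j})\,L_j(y_j\mid y_{<j}),$$

where $L_j\ge0$ sums to $1$ over each fibre of $\alpha$. On fibres of probability zero we choose $L_j$ uniform. Define

$$\bar K_j(y_j\mid y_{<j})=\bar a_j(\alpha(y_j)\mid y_{<j})\,L_j(y_j\mid y_{<j}),\qquad \bar P=\prod_j\bar K_j.$$

The kernel $\bar a_j$ depends on $y_{<j}$ only through $\alpha(y_{<j})$, and it is the kernel of $D_j\setminus S$ in $\mathcal M^s$. Summing $y_r,\dots,y_1$ over their fibres, in that order, gives

$$\alpha_\#\bar P=P_{\mathcal M^s}\big(\cdot\mid do(\alpha(x_S))\big).$$

**Comparing $P$ and $\bar P$.** Set

$$\beta_j(y_{<j})=\sum_{y_j}\sqrt{K_j\bar K_j}=B(a_j,\bar a_j).$$

Marginalization does not decrease $B$, so $\beta_j\ge b_{D_j}(x)>0$. Each $R_j=\sqrt{K_j\bar K_j}/\beta_j$ is a probability kernel, and $R=\prod_jR_j$ is a distribution. Since every $b_D$ is at most $1$,

$$B(\alpha_\#P,\alpha_\#\bar P)\ge B(P,\bar P)=\sum_yR(y)\prod_j\beta_j(y_{<j})\ge b.$$

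This holds for every intervention, so $1-e(\mathcal M^s)^2\ge b$. ∎

### B.3 Proof of Theorem 7

Errors are at most $1$ and $\chi_f\ge1$, so we may assume $e_*<1/2$. Take optimal weights $\lambda_I$ in Definition 1. For every $x$, Lemma 5 and $b_D\le1$ give

$$\prod_Db_D(x)\ge\prod_I\Big(\prod_{D\in I}b_D(x)\Big)^{\lambda_I}\ge(1-4e_*^2)^{\chi_f}\ge1-4\chi_fe_*^2.$$

The last step is Bernoulli's inequality. Lemma 6 now gives $e(\mathcal M^s)^2\le4\chi_fe_*^2$. ∎

### B.4 Proof of Lemma 9

For $i\in N$, let $J_i$ be the set of parents of $i$ in $N$, and put $N'=\{i\in N:J_i\ne\emptyset\}$. The set $N\setminus N'$ is independent, so $\chi_f(G[N'])\ge W$. By duality there are weights $w_i\ge0$ on $N'$, with total $W$, that give every independent set weight at most $1$.

**The instance.** Let $\mathcal P$ be the set of polynomials of degree at most $n$ over $\mathbb F_q$. For each edge $k\to i$ inside $N$, choose a vertex $z(k,i)\notin N$ that is a parent of $k$ but not of $i$. Add three registers for this edge:

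- at $z(k,i)$, a visible register $T_{ki}$ with range $\mathcal P$ and mechanism $T_{ki}=0$;
- at $k$, a visible point $Y_{ki}=(U_{ki},T_{ki}(U_{ki}))\in\mathbb F_q^2$, with $U_{ki}$ uniform on $\mathbb F_q$;
- at $k$, a hidden copy $\tilde T_{ki}=T_{ki}$.

Each $i\in N'$ also has a visible *flag* $F_i\in\mathcal P\cup\{\bot\}$ and an exogenous coin $E_i\in\{0,1\}$ with $P(E_i=0)=(1-\eta)^{w_i}$. The *candidates* of $i$ are the polynomials $\tilde T_{ki}$, $k\in J_i$, in a fixed order. If $E_i=1$, then $F_i$ is the first candidate that passes through all the points $Y_{li}$, $l\in J_i$. If there is none, or if $E_i=0$, then $F_i=\bot$.

**An accurate model.** Obtain $\mathcal M'$ by deleting the hidden registers and using the $T_{ki}$ as candidates. This adds the edges $z(k,i)\to i$ and creates no cycles or confounding.

Fix an intervention on a set $S$, and run both models with the same exogenous values. Their registers $T_{ki}$ and $Y_{ki}$ agree. All the polynomials $T_{ki}$ and $\tilde T_{ki}$ are determined by the intervention, so none is random. It remains to compare the flags.

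The set $I=\{i\in N'\setminus S:J_i\subseteq S\}$ is independent, because an edge $k\to i$ inside $I$ would put $k$ in $S$. With probability at least $1-\eta$, all coins in $I$ are $0$. In that case the flags in $I$ agree.

For any other $i\in N'\setminus S$, choose $k\in J_i\setminus S$. Then $t=T_{ki}=\tilde T_{ki}$ is a candidate in both models. The two models have at most $2n$ candidates for $i$ in total. Each candidate different from $t$ passes through $Y_{ki}$ with probability at most $n/q$. If none does, only $t$ can be accepted in either model, and the flags agree.

A union bound gives $e(\mathcal M')^2\le\eta+2n^3/q$.

**Models that fit $G$.** Let $\mathcal M''$ fit $G$. Draw independent uniform polynomials $t_i\in\mathcal P$ for $i\in N'$. Intervene on all vertices outside $N$, setting $T_{ki}=t_i$ for every $k\in J_i$.

Let $P$ and $Q$ be the joint distributions of $t=(t_i)$ and all visible registers, in $\mathcal M$ and $\mathcal M''$ respectively. The coefficient $B(P,Q)$ is the average of the coefficients for fixed $t$, so

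$$1-e(\mathcal M'')^2\le B(P,Q).\tag{1}$$

Under $P$, the flag $F_i$ equals $t_i$ if $E_i=1$, and $\bot$ otherwise. The support of $P$ is therefore covered by the events

$$\Omega_0=\{\text{all flags are }\bot\},\qquad\Omega_i=\{F_i=t_i\}\quad(i\in N').$$

For any event $\Omega$, Cauchy–Schwarz gives $\sum_\Omega\sqrt{PQ}\le\sqrt{P(\Omega)Q(\Omega)}$. Thus $\Omega_0$ contributes at most $(1-\eta)^{W/2}$ to $B(P,Q)$.

Fix $i\in N'$, and let $v$ denote the visible values of all parents of $i$ in $G$. No $z(k,i)$ is among these parents. Under $P$, therefore, $v$ consists of the points $Y_{ki}$, $k\in J_i$, and of registers that are jointly independent of $t_i$ and these points. Given $v$, the polynomial $t_i$ is uniform on the solutions of at most $n$ linear equations in $n+1$ coefficients. Hence

$$P(t_i=\tau,\,v)\le P(v)/q\qquad\text{for all }\tau\in\mathcal P.$$

Since $G$ has no bidirected edges, the exogenous variables of $i$ in $\mathcal M''$ are independent of $(t,v)$. So there is a kernel $\kappa$ with

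$$Q(t_i=\tau,\,v,\,F_i=\tau)=Q(t_i=\tau,\,v)\,\kappa(\tau\mid v).$$

Split $\Omega_i$ according to $(t_i,v)$. Applying Cauchy–Schwarz within each part, and then across the parts, gives

$$\sum_{\Omega_i}\sqrt{PQ}\le\frac1{\sqrt q}\sum_{\tau,v}\sqrt{P(v)\kappa(\tau\mid v)}\,\sqrt{Q(t_i=\tau,\,v)}\le\frac1{\sqrt q}.$$

Altogether $B(P,Q)\le(1-\eta)^{W/2}+n/\sqrt q$. With (1), this proves the bound on $e_G$. ∎

### B.5 Proof of Lemma 10

**The instance.** Take a clique of $2m+1$ vertices, listed in topological order as $a_0,l_1,a_1,\dots,l_m,a_m$. Give it the following registers:

- each $a_j$ has a hidden key $R_j$, independent and uniform on $\mathbb F_q$;
- each $l_j$ has a visible label $Y_j=U_j$, with $U_j$ uniform on $\mathbb F_q$, and a hidden sum $\Sigma_j=R_0+\dots+R_{j-1}$;
- each $a_j$ with $j\ge1$ has a visible flag $F_j=E_j\cdot\mathbf 1[\Sigma_j=R_0+\dots+R_{j-1}]$, where $E_j$ is a coin with $P(E_j=1)=\eta$.

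The other vertices have no registers.

**An accurate model.** Let $\mathcal M'$ have $Y_j=U_j$ and $F_j=E_j\cdot\mathbf 1[Y_j=U_j]$. Fix an intervention on a set $S$, and run both models with the same exogenous values. Consider a vertex $a_j\notin S$ with $j\ge1$.

- If $l_j\notin S$, both flags equal $E_j$.
- If $l_j\in S$ and some $a_k$ with $k<j$ lies outside $S$, each of the two indicators equals $1$ with probability $1/q$.
- Otherwise $a_j$ is the first of $a_0,\dots,a_m$ outside $S$. This happens for at most one $j$, and its flags can differ only if $E_j=1$.

Hence $e(\mathcal M')^2\le\eta+2m/q$.

**Models that fit $G$.** Let a model fitting $G$ have error $\varepsilon$. Its only nonconstant variables are $Y_1,F_1,\dots,Y_m,F_m$, and each has a kernel $\kappa$ given the earlier ones. Put

$$\theta(y)=\prod_j\kappa(F_j=0\mid y_{\le j},F_{<j}=0),\qquad\pi(y)=\prod_j\kappa(y_j\mid y_{<j},F_{<j}=0).$$

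Under $do(Y=y)$, all flags are $0$ with probability $\theta(y)$. Without intervention this probability is $\theta_0=\sum_y\pi(y)\theta(y)$. Since $\pi$ is a distribution, we can fix $y$ with $\theta(y)\le\theta_0$.

In the base model without intervention, all flags are $0$ with probability $\beta=(1-\eta)^m$. Under the intervention that sets $(Y_j,\Sigma_j)=(y_j,0)$ for all $j$, this probability is some $\beta'\ge1-m/q$.

Identify a number in $[0,1]$ with its Bernoulli distribution. Then $h(\beta,\theta_0)\le\varepsilon$ and $h(\theta(y),\beta')\le\varepsilon$. The function $h(p,1)=\sqrt{1-\sqrt p}$ is decreasing in $p$, so

$$h(\beta,1)\le\varepsilon+h(\theta_0,1)\le\varepsilon+h(\theta(y),1)\le2\varepsilon+h(\beta',1)\le2\varepsilon+\sqrt{m/q}.$$

The left side equals $\sqrt{1-(1-\eta)^{m/2}}$. ∎

### B.6 Proof of Lemma 11

We colour the vertices with positive integers in topological order. Say that a parent $k$ of $i$ *blocks* $i$ if every parent of $k$ either is a parent of $i$ or has the same colour as $k$. Give $i$ the least colour not used by a parent that blocks it.

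If $k\to i$ and the two have the same colour, then $k$ does not block $i$. So some parent of $k$ has another colour and is not a parent of $i$. Each colour class is therefore instrumented.

Suppose that a vertex $v_r$ has colour $r$. By the colouring rule we can choose $v_{r-1},\dots,v_1$ in turn so that $v_a$ has colour $a$ and blocks $v_{a+1}$. We claim that $v_a\to v_b$ whenever $a<b$.

The claim holds for $b=a+1$. Assume $v_a\to v_b$ with $b<r$. The vertex $v_b$ blocks $v_{b+1}$, and its parent $v_a$ has a different colour from $v_b$. Hence $v_a\to v_{b+1}$, which proves the claim by induction on $b$.

So $v_1,\dots,v_r$ form a clique, and $r\le\omega(G)$. ∎

### B.7 Proof of Theorem 12

The upper bound is Theorem 7. By Lemma 11 and subadditivity, some instrumented set $N$ has $\chi_f(G[N])\ge\chi_f/\omega$.

Apply $e_G\le\Lambda e_*$ to the instances of Lemmas 9 and 10, and let $q\to\infty$. This gives

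$$\Lambda^2\eta\ge1-(1-\eta)^{W/2},\qquad4\Lambda^2\eta\ge1-(1-\eta)^{m/2}.$$

Divide by $\eta$ and let $\eta\to0$. We obtain $\Lambda^2\ge W/2$ and $\Lambda^2\ge m/8$. Since $\Lambda\ge1$,

$$\chi_f/\omega\le W+1\le3\Lambda^2,\qquad\omega\le2m+2\le18\Lambda^2.$$

These are the two lower bounds. Their product gives $\chi_f\le54\Lambda^4\le(3\Lambda)^4$. ∎

### B.8 Proof of Theorem 13

The first case is Theorem 7.

In the second case, at least one of $\omega$ and $\chi_f/\omega$ is unbounded on $\mathcal G$. We may assume $\varepsilon<1$, and we put $\eta=\varepsilon^2/2$.

If $\omega$ is unbounded, choose $G\in\mathcal G$ with $m$ sufficiently large, and then choose $q$ sufficiently large. Lemma 10 gives $e_*\le\varepsilon$ and $e_G\ge\frac12-\varepsilon$.

If $\omega$ is bounded, then $\chi_f/\omega$ is unbounded, and Lemma 11 provides instrumented sets with arbitrarily large $W$. Choose $W$ and then $q$ sufficiently large. Lemma 9 gives $e_G\ge1-\varepsilon$ and an unconfounded model of error at most $\varepsilon$. ∎
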